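# All or Nothing: Persuading a Non-Bayesian by Ordering and Grouping Evidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** What can a sender achieve if he must disclose an entire sample and chooses only how its draws are ordered and grouped? We consider a receiver whose updating rule is a continuous systematic distortion, treats the states symmetrically, and can move between any two full-support beliefs. She at least partly neglects that the order is strategic. If her rule is divisible, the sender achieves nothing. If it is not, then with sufficiently many sufficiently weak draws he can bring her close to any belief with probability close to one, even when the sample all but reveals the state. We also characterize such control without symmetry. The dichotomy fails for a receiver who fully accounts for the sender's strategy. For that case we characterize, among continuous symmetric rules that distort only the signal, those under which a sender who designs experiments can induce any belief with vanishing information.

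## 1 Introduction

Many senders cannot choose their evidence. A prosecutor must hand over exculpatory material, and a regulated firm must report every test. They still decide what comes first and what is reported together.

Kobayashi (2025) shows that the relevance of timing turns on *divisibility*, the property of Cripps (2018) that two signals have the same effect whether processed together or in turn. Under regularity conditions, one-step and two-step persuasion have the same value in every environment if and only if the receiver's rule is divisible. Yang and Yang (2026) obtain a related characterization. For a non-divisible rule, these results say that timing matters in some environment by some amount. They do not say how large the amount is, or whether a nearly divisible receiver is nearly immune.

We answer these questions in a model in which timing is the sender's only instrument. He observes $N$ conditionally independent draws and must release all of them, in batches of his choosing. The receiver updates after each batch and acts at the end. Departing from the papers above, we let her put weight $\chi\in[0,1]$ on the face value of each batch, and the remaining weight on the inference that accounts for the sender's policy. This selection neglect cancels once the whole sample is out. It therefore has no effect on the final belief of a Bayesian, or of any divisible receiver.

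Our main result (Theorem 1) concerns continuous rules that are *open-minded*, meaning that some sequence of signals leads from any full-support belief to any other, and *neutral*, meaning that they do not depend on the names of the states. For every $\chi>0$, there are only two cases. If the rule is divisible, timing has no effect. Otherwise the sender has *full control*: if the draws are weak and numerous enough, he can bring the receiver near whichever belief he prefers, outside an event of exponentially small probability. He then approaches his first-best payoff in every finite environment in which each action is strictly optimal for the receiver at some belief.

The failure of divisibility may be arbitrarily small and confined to a narrow range of signals. No smoothness, monotonicity or injectivity is assumed. The size of the failure and of $\chi$ affects only how weak and numerous the draws must be.

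Theorem 2 drops neutrality. It shows that the only obstacle to full control is an index of the receiver's belief that always rises at least as fast as the evidence in some fixed direction. Its proof also covers receivers with hidden memory and audiences of several receivers.

Theorem 1 is false at $\chi=0$. Theorem 3 treats that case in the multi-step version of Kobayashi's model, for continuous neutral rules that distort the signal independently of the prior. Either the response to weak signals is linear up to a second-order error, or the sender can induce any belief while revealing arbitrarily little. The power law of Augenblick, Lazarus and Thaler (2025) is of the second kind.

*Related Literature.* Static persuasion (Kamenica and Gentzkow, 2011) was extended to systematic distortions by de Clippel and Zhang (2022). Besides Kobayashi (2025) and Yang and Yang (2026), the closest paper is Azrieli and Das (2025). They show that sequential experiments help the sender in several standard environments, but need not give him his first best. Levy, Moreno de Barreda and Razin (2022) obtain full manipulation under correlation neglect. Their sender designs the signals, and their receiver misjudges the signals' joint content. Here the evidence is exogenous, and the receiver's readings of it add up to the correct total. Zhao (2026) also holds the evidence fixed, but bundles mutually exclusive realizations for a hypothesis tester.

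The effects of order and grouping under particular biases are well known; see Hogarth and Einhorn (1992) and Benjamin, Rabin and Raymond (2016). The tactic of pooling bad news and separating good news is familiar from Thaler (1985). Our contribution is to show that, within the class above, every failure of divisibility can be exploited completely. The parameter $\chi$ is in the spirit of Eyster and Rabin (2005), and Enke (2020) documents selection neglect.

Theorem 2 resembles Riemann's rearrangement theorem. Its proof uses the construction of a potential from cycles in Rockafellar (1966). Its half-space criterion, and the step from a semigroup to a group, parallel the work of Niţică and Pollicott (2005) on extensions of Anosov diffeomorphisms.

## 2 Framework

### 2.1 Environment

The state space $\Theta$ is finite, with $|\Theta|\ge2$. Let $X$ be the set of full-support beliefs and $p\in X$ the common prior. The receiver chooses $a\in A$ to maximize the expectation of $u(a,\theta)$ under her final belief. The sender is Bayesian and has utility $v(a,\theta)$.

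We measure evidence in logarithms. Let
$$E=\Big\{\ell\in\mathbb R^\Theta:\sum_\theta \ell_\theta=0\Big\},\qquad \|\ell\|=\max_{\theta,\theta'}(\ell_\theta-\ell_{\theta'}).$$
For a positive vector $y$, let $\lambda(y)\in E$ be $(\log y_\theta)_\theta$ minus the mean of its coordinates. Then $\lambda:X\to E$ is a homeomorphism. A signal with likelihood vector $y$ carries **evidence** $\ell=\lambda(y)$, and Bayes' rule adds $\ell$ to $\lambda$ of the prior.

### 2.2 Updating rules

The receiver uses a systematic distortion $D$: if her prior is $x$ and the Bayesian posterior is $q$, her new belief is $D_x(q)$. We call $D$ **continuous** if $(x,q)\mapsto D_x(q)$ is a continuous map from $X\times X$ to $X$. Every regular rule in the sense of Kobayashi (2025) is continuous. Write
$$U(x,\ell)=D_x\big(\lambda^{-1}(\lambda(x)+\ell)\big).$$

A **sequence** is a finite nonempty list $\omega=(\ell_1,\dots,\ell_k)$ in $E$. We write $\Sigma(\omega)$ for its sum, and $U(x,\omega)$ for the belief reached from $x$ by processing its entries in turn. We say that $\omega$ *leads* from $x$ to $U(x,\omega)$.

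**Definition 1.** A rule is

1. **divisible** if $U(U(x,\ell),\ell')=U(x,\ell+\ell')$ for all $x,\ell,\ell'$;
2. **open-minded** if, for all $x,y\in X$, some sequence leads from $x$ to $y$;
3. **neutral** if $U(\pi x,\pi\ell)=\pi U(x,\ell)$ for all $x,\ell$ and every permutation $\pi$ of $\Theta$.

The first property is Kobayashi's definition in our notation. The second holds throughout the class of rules covered by his Theorem 2.

**Lemma 1.** *A continuous rule is open-minded if every $D_x$ is injective and satisfies $D_x(x)=x$.*

The following rules are continuous, open-minded and neutral.

**Example 1.** *Grether's $\alpha$–$\beta$ rule* (Grether, 1980) is $\lambda(U(x,\ell))=\alpha\lambda(x)+\beta\ell$, with $\alpha,\beta>0$. It is divisible only for $\alpha=1$.

**Example 2.** *Linear underreaction* is $D_x(q)=\tau q+(1-\tau)x$, with $\tau\in(0,1)$. It is not divisible, because two signals can push the probability of $\theta$ below $(1-\tau)x_\theta$ and one cannot.

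**Example 3.** Under *misperceived signal strength*, $\lambda(U(x,\ell))=\lambda(x)+\psi(\|\ell\|)\,\ell/\|\ell\|$ for $\ell\neq0$, and $U(x,0)=x$. Here $\psi\ge0$ is continuous, vanishes at $0$, and is not identically zero. The rule is divisible only if $\psi$ is linear. Augenblick, Lazarus and Thaler (2025) take $\psi$ to be a power function with exponent below one. The example also includes a receiver who ignores weak signals, and one who is exactly Bayesian outside a narrow band of signal strengths.

### 2.3 Persuasion by timing

Fix a finite signal set $S$, linearly independent distributions $(\sigma_\theta)_{\theta\in\Theta}$ on $S$, and a full-support noise distribution $\nu$ on $S$. A draw of **strength** $\delta\in(0,1)$ has distribution $\sigma^\delta_\theta=(1-\delta)\nu+\delta\sigma_\theta$ in state $\theta$. Realization $s$ carries evidence $\ell_\delta(s)=\lambda\big((\sigma_\theta^\delta(s))_\theta\big)$.

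The **sample** is the vector $c\in\mathbb Z_+^S$ of counts from $N$ conditionally independent draws. The **face value** of a count vector $b$ is $f(b)=\sum_s b(s)\ell_\delta(s)$. The total evidence is $\Lambda=f(c)$, so the Bayesian posterior $q(c)$ satisfies $\lambda(q(c))=\lambda(p)+\Lambda$.

The game proceeds as follows.

1. The sender, who knows how the receiver updates, commits to a **policy**. It assigns to each sample $c$ an ordered list of nonzero count vectors $(b_1,\dots,b_m)$, called batches, that sum to $c$. The length $m$ may depend on $c$.
2. The sample is drawn, and its batches are released in order.
3. The receiver reads batch $k$ as evidence $e_k$ and updates to $x_k=U(x_{k-1},e_k)$, starting from $x_0=p$.
4. She acts on her final belief $x_m$.

To define $e_k$, let $P_\theta(b_1,\dots,b_k)$ be the probability in state $\theta$ that the list begins with these batches. Put $T_0=0$ and $T_k=\lambda\big((P_\theta(b_1,\dots,b_k))_\theta\big)$. Given the policy, batch $k$ carries evidence $T_k-T_{k-1}$. Had it been picked without regard to its content, it would carry $f(b_k)$. A receiver with **selection neglect** $\chi\in[0,1]$ reads it as
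$$e_k=\chi f(b_k)+(1-\chi)(T_k-T_{k-1}).\tag{1}$$
At $\chi=0$, a policy is a particular multi-step strategy in the sense of Kobayashi (2025) and Azrieli and Das (2025). At $\chi=1$, commitment plays no role.

The complete list identifies the sample, so $T_m=\Lambda$. Hence, for every policy and every $\chi$,
$$e_1+\dots+e_m=\Lambda.\tag{2}$$

**Definition 2.** The sender has **full control** if, for every prior $p$ and all nonempty open sets $O_1,\dots,O_J\subseteq X$, there are $\bar\delta,M,\gamma>0$ with the following property. Whenever $\delta\le\bar\delta$ and $N\ge M/\delta$, and for every function $j$ from samples to $\{1,\dots,J\}$, some policy puts the final belief in $O_{j(c)}$ with probability at least $1-e^{-\gamma N}$ in every state.

The definition covers nearly uninformative samples, with $N$ of order $1/\delta$, as well as nearly conclusive ones, with $N$ much larger than $1/\delta^2$.

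## 3 Motivating Example: Timing with Grether's $\alpha$–$\beta$ Rule

A defendant is guilty or innocent, and a judge with $\chi=1$ convicts if her log-odds of guilt are nonnegative. Each draw matches the state with probability $(1+\delta)/2$, so its log-likelihood ratio is $\pm d$ with $d=\log\frac{1+\delta}{1-\delta}$. Under Grether's rule, two batches contribute $\beta(\alpha e_1+e_2)$ to her final log-odds.

Let the prosecutor put all incriminating draws in one batch and all exculpatory draws in the other. He presents the incriminating batch first if $\alpha>1$ and last if $\alpha<1$. When the defendant is innocent, the final log-odds divided by $N$ converge to
$$\frac{\beta d}{2}\big(|\alpha-1|-(\alpha+1)\delta\big).$$
Thus, if $\delta<|\alpha-1|/(\alpha+1)$, an innocent defendant is convicted with probability tending to one.

The sample contains gross evidence of order $N\delta$, but net evidence only of order $N\delta^2+\sqrt N\delta$. A small error on each unit of gross evidence can therefore outweigh the truth. For a general rule, sorting into two batches will not work. The error may arise only at particular beliefs and signal strengths, and the sender must bring the receiver back to them repeatedly.

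## 4 Characterization Results

**Theorem 1.** *Suppose $\chi>0$ and the receiver's rule is continuous, open-minded and neutral.*

1. *If the rule is divisible, the final belief is $D_p(q(c))$ under every policy.*
2. *If the rule is not divisible, the sender has full control.*

*Proof Sketch.* Part 1 follows from (2). For part 2, call a sequence a *cycle* if it returns the receiver to her starting belief. A cycle uses up evidence equal to its sum and has no effect on her. If all cycles sum to zero, her belief determines the evidence she has seen, and a topological argument gives divisibility. Otherwise, neutrality implies that the cycle sums lie in no half-space, so their closure is a group. A proper closed subgroup would allow her belief to record some component of the evidence modulo a constant. Because the simplex is simply connected, this would put the cycle sums in a half-space after all. Hence cycles can absorb approximately any evidence. The sender builds them from weak draws, correcting rounding errors as he goes. His first batch nearly reveals $\Lambda$ to a sophisticated observer, and its face value offsets that inference. Later batches then act almost entirely through their face values.

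In this construction every $e_k$ is bounded independently of $N$ and $\delta$. The result therefore does not rest on how the rule treats extreme signals.

**Corollary 1.** *Under the assumptions of Theorem 1, suppose the rule is not divisible, $A$ is finite, and each action is the receiver's unique best response at some belief. Then, for every sufficiently small $\delta$, the sender's value converges as $N\to\infty$ to his first best, $\sum_\theta p_\theta\max_a v(a,\theta)$.*

### 4.1 Characterization without Neutrality

Some biases favor a particular state. A receiver who overweights good news may be easy to push in one direction and impossible to push in the other. The next definition describes this obstacle.

**Definition 3.** A **ledger** in direction $w\in E\setminus\{0\}$ is a function $\varphi:X\to\mathbb R$ such that
$$\varphi(U(x,\ell))\ge\varphi(x)+\langle w,\ell\rangle\quad\text{for all }x\in X,\ \ell\in E.$$

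**Theorem 2.** *Suppose $\chi>0$ and the receiver's rule is continuous and open-minded. The following are equivalent.*

1. *The sender has full control.*
2. *For every $x\in X$, $z\in E$ and nonempty open $O\subseteq X$, some sequence with sum $z$ leads from $x$ into $O$.*
3. *The rule has no ledger.*

In particular, full control does not depend on $\chi>0$, $\sigma$ or $\nu$. For neutral rules, we also obtain the representation of Cripps (2018) from a much weaker axiom than divisibility.

**Corollary 2.** *Let the rule be continuous, open-minded and neutral. Suppose statement 2 of Theorem 2 fails for a single triple $(x,z,O)$. Then there is a homeomorphism $\Phi:X\to E$ such that $U(y,\ell)=\Phi^{-1}(\Phi(y)+\ell)$ for all $y$ and $\ell$.*

With two states, and a receiver who ignores uninformative signals, control in one of the states requires no symmetry.

**Proposition 1.** *Suppose $|\Theta|=2$ and $\chi>0$. Let the rule be continuous, open-minded and not divisible, with $U(x,0)=x$ for all $x$. Then there is a state $\theta$ with the following property. For every prior, every nonempty open $O\subseteq X$ and all sufficiently small $\delta$, there are policies under which the final belief lies in $O$ with $P_\theta$-probability tending to one as $N\to\infty$.*

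### 4.2 Characterization without Selection Neglect

The assumption $\chi>0$ cannot be removed from Theorem 1. With two states, $\chi=0$ and linear underreaction, the probability that the receiver assigns to the false state is a supermartingale (see Azrieli and Das, 2025, Section 7.1). This rules out full control.

We therefore turn to the multi-step model of Kobayashi (2025), in which the sender designs the experiments. A **strategy** runs finitely many experiments, each chosen as a function of earlier realizations. Each experiment has finitely many realizations, all with positive probability in every state. The receiver applies $U$ to the true conditional evidence of each realization. The **information** $I$ of a strategy is the largest Kullback–Leibler divergence between the distributions of its histories in two states.

Call a rule **prior-free** if $\lambda(U(x,\ell))=\lambda(x)+g(\ell)$ for some $g:E\to E$, as in Example 3.

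**Theorem 3.** *Let the rule be continuous, neutral and prior-free, and fix a prior $p$.*

1. *Suppose $g(\ell)=\beta\ell+O(\|\ell\|^2)$ as $\ell\to0$, for some $\beta\in\mathbb R$. Along any sequence of strategies with $I\to0$, whatever their lengths, the final belief converges to $p$ in probability in every state.*
2. *Otherwise, for every nonempty open $O\subseteq X$ and every $\varepsilon>0$, some strategy with $I\le\varepsilon$ puts the final belief in $O$ with probability at least $1-\varepsilon$ in every state.*

In case 2, the sender can first run an almost fully revealing experiment and then steer from the resulting belief. He thus approaches his first best in every environment of Corollary 1. This applies to the power law in Example 3, provided that it holds for arbitrarily weak signals.

## 5 Discussion

### 5.1 Memory and Multiple Receivers

The receiver may remember more than her current belief. Let $X$ now be an open or closed convex subset of a Euclidean space, whose points are internal states, and let $U:X\times E\to X$ be continuous. Open-mindedness and full control now refer to internal states. Call $U$ neutral if each permutation $\pi$ has a map $R_\pi:X\to X$ with $U(R_\pi x,\pi\ell)=R_\pi U(x,\ell)$.

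**Corollary 3.** *If $U$ is open-minded and $\chi>0$, Theorem 2 holds in this setting. If $U$ is also neutral, then either the sender has full control or there is $\Phi:X\to E$ with $\Phi(U(x,\ell))=\Phi(x)+\ell$ for all $x$ and $\ell$.*

Such a receiver escapes full control only if the exact total evidence can be recovered from her initial and current internal states.

The internal state may also be the belief profile of an audience with a common $\chi>0$. Take $k$ Grether receivers whose parameters $\alpha_i$ are distinct and different from one. The Vandermonde matrix with nodes $1,\alpha_1,\dots,\alpha_k$ is invertible, so a sequence of length $k+1$ can have any sum and produce any profile. One public presentation can therefore steer each of them to a separately chosen belief.

### 5.2 The Strength and Number of Draws

Both requirements in Definition 2 are needed. Take Example 3 with $|\psi(t)-t|\le\varepsilon t$, and let $\chi=1$. Under every policy,
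$$\|\lambda(x_m)-\lambda(q(c))\|\le\varepsilon N\max_s\|\ell_\delta(s)\|=O(\varepsilon N\delta).$$
Hence the order $1/\delta$ for the sample size cannot be improved in general. Moreover, for fixed $\delta$ and small enough $\varepsilon$, this receiver learns the state under every policy as $N\to\infty$. So $\bar\delta$ must depend on the rule.

Our general thresholds come from a compactness argument and are not explicit. We also leave open the counterpart of Theorem 3 for rules that are not prior-free.

## Appendix A: Proofs and Lemmas

### A.1 Preliminary Results

We use the Baire category theorem, Brouwer's fixed point and invariance of domain theorems, and two further standard facts. First, a continuous map from a convex subset of a Euclidean space to $\mathbb R/\mathbb Z$ lifts to a continuous map to $\mathbb R$. Second, every proper closed subgroup $G$ of $E$ has some $w\ne0$ with $\langle w,G\rangle\subseteq\mathbb Z$.

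**Proof of Lemma 1.** Fix $x$. The map $U(x,\cdot)$ is continuous and injective. By invariance of domain, it has a continuous inverse $G$ on an open set containing $x$, and $G(x)=0$. Let $B$ be the closed unit ball of $E$. Since $B$ is compact, $x$ has a neighborhood $V$ such that, for all $x',y\in V$ and $\ell\in B$, the following expressions are defined and satisfy
$$\|G(U(x',\ell))-\ell\|\le\tfrac12,\qquad \|G(y)\|\le\tfrac12.$$
The map $\ell\mapsto\ell-G(U(x',\ell))+G(y)$ sends $B$ into itself. At a fixed point, $U(x',\ell)=y$. Thus mutual reachability is an equivalence relation with open classes. Since $X$ is connected, there is only one class. ∎

Until Section A.5, the rule is continuous and open-minded. Let
$$\Gamma_x=\{\Sigma(\omega):U(x,\omega)=x\}$$
be the set of cycle sums at $x$. It is nonempty and closed under addition. Let $C$ consist of $0$ and all directions in which a ledger exists. Let $W_k$ be the compact set of sequences with at most $k$ entries, each of norm at most $k$.

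**Lemma 2.** *For every $x$, $C=\{w:\langle w,z\rangle\le0\text{ for all }z\in\Gamma_x\}$. In particular, $C$ is a closed convex cone.*

**Proof.** Summing the ledger inequality along a cycle gives one inclusion. For the other, let $w\ne0$ belong to the right-hand side, and put
$$\varphi(y)=\sup\{\langle w,\Sigma(\omega)\rangle:U(x,\omega)=y\}.$$
The set is nonempty by open-mindedness. If $\omega'$ leads from $y$ to $x$, the set is bounded above by $-\langle w,\Sigma(\omega')\rangle$. Appending $\ell$ to $\omega$ gives the ledger inequality. ∎

**Lemma 3.** *For every $x\in X$ and compact $Q\subseteq X$, there is $r$ such that each $y\in Q$ is led to $x$ by a sequence whose sum has norm at most $r$.*

**Proof.** The sets $\{y:U(y,\omega)=x\text{ for some }\omega\in W_k\}$ are closed and cover $X$. By Baire's theorem, one of them contains a nonempty open set $V$. Each $y$ is led into $V$ by some sequence, and by continuity the same sequence works on a neighborhood of $y$. Finitely many such neighborhoods cover $Q$. ∎

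**Lemma 4.** *If $\langle w,\Gamma_x\rangle\subseteq\mathbb Z$ for some $x$, there are a function $\varphi:X\to\mathbb R$ and an integer $n$ such that*
$$\varphi(U(y,\ell))=\varphi(y)+\langle w,\ell\rangle+n\quad\text{for all }y,\ell.\tag{3}$$
*Consequently, $w\in C$ if $n\ge0$, and $-w\in C$ if $n\le0$.*

**Proof.** Define $\zeta:X\to\mathbb R/\mathbb Z$ by $\zeta(U(x,\omega))=\langle w,\Sigma(\omega)\rangle \bmod 1$. This is well defined, because two sequences with the same endpoint become cycles when a common return sequence is appended. It satisfies $\zeta(U(y,\ell))=\zeta(y)+\langle w,\ell\rangle \bmod 1$.

We claim that $\zeta$ is continuous. The map $\omega\mapsto U(x,\omega)$ from $W_k$ onto its image $X_k$ is a continuous surjection between compact metric spaces, hence a quotient map. Its composition with $\zeta$ is continuous, so the restriction of $\zeta$ to $X_k$ is continuous. The sets $X_k$ cover $X$, so one of them contains a nonempty open set $V$. Given $y$, choose $\omega$ leading from $y$ into $V$. For $y'$ near $y$, we have $U(y',\omega)\in V$ and
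$$\zeta(y')=\zeta(U(y',\omega))-\langle w,\Sigma(\omega)\rangle \bmod 1.$$
This proves the claim.

Since $X$ is convex, $\zeta$ has a continuous lift $\varphi$. The function $\varphi(U(y,\ell))-\varphi(y)-\langle w,\ell\rangle$ is continuous and integer-valued on the connected set $X\times E$, so it is constant. ∎

**Lemma 5.** *If $C=E$, there is $\Phi:X\to E$ with $\Phi(U(y,\ell))=\Phi(y)+\ell$ for all $y,\ell$. When $X$ is the set of full-support beliefs, $\Phi$ is a homeomorphism, and the rule is therefore divisible.*

**Proof.** By Lemma 2, all cycles sum to zero. Fix $x$. Then $\Phi(U(x,\omega))=\Sigma(\omega)$ is well defined and satisfies the identity.

Now let $X$ be the set of full-support beliefs, which is homeomorphic to $E$. The identity shows that each $U(y,\cdot)$ is injective. By invariance of domain, it is a homeomorphism onto an open set. On this set $\Phi$ equals $\Phi(y)+U(y,\cdot)^{-1}$, which is continuous and injective. These open sets cover $X$, so $\Phi$ is continuous and has discrete level sets.

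For $z\in E$, the map $y\mapsto U(y,z-\Phi(y))$ is continuous and takes values in the level set $\Phi^{-1}(z)$. Since $X$ is connected, it has a constant value $\Psi(z)$. Thus $U(y,\ell)=\Psi(\Phi(y)+\ell)$. The map $\Psi$ is continuous, is onto by open-mindedness, and satisfies $\Phi\circ\Psi=\mathrm{id}$. Hence $\Psi=\Phi^{-1}$. ∎

**Lemma 6.** *A convex cone in $E$ that is invariant under permutations and contains some $w\ne0$ equals $E$.*

**Proof.** Since $\sum_\pi\pi z=0$ for every $z\in E$, the cone contains the negative of each of its elements, so it is a subspace. Choose $\theta,\theta'$ with $w_\theta\ne w_{\theta'}$. Subtracting from $w$ its image under the transposition of $\theta$ and $\theta'$ gives a nonzero multiple of $\mathbf 1_\theta-\mathbf 1_{\theta'}$. The permutations of this vector span $E$. ∎

**Lemma 7.** *Let $Q\subseteq X$ and $Z\subseteq E$ be compact, and let $O\subseteq X$ be open. Suppose that for each $(x,z)\in Q\times Z$ some sequence with sum $z$ leads from $x$ into $O$. Then there are an integer $L$ and $\eta>0$ such that, for each $(x,z)\in Q\times Z$, this sequence can be chosen in $W_L$, and so that it still leads into $O$ when each entry is changed by at most $\eta$.*

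**Proof.** Take a sequence for $(x_0,z_0)$. By continuity, there is $\eta_0>0$ such that it leads into $O$ from every $x$ near $x_0$, even if each entry is changed by at most $2\eta_0$. For $\|z-z_0\|<\eta_0$, add $z-z_0$ to its last entry. This proves the claim on a neighborhood of $(x_0,z_0)$. Finitely many such neighborhoods cover $Q\times Z$. ∎

We call a sequence provided by Lemma 7 a *plan* for $(x,z)$ with target $O$.

To build plans from draws, let $a(s)\in E$ be the vector $(\sigma_\theta(s)/\nu(s))_\theta$ minus the mean of its coordinates. Then
$$\ell_\delta(s)=\delta a(s)+O(\delta^2),\qquad \sum_s\nu(s)a(s)=0.\tag{4}$$
The vectors $a(s)$ span $E$. Indeed, any $w\in E$ orthogonal to all of them satisfies $\sum_\theta w_\theta\sigma_\theta=0$, so $w=0$.

**Lemma 8.** *There is $\kappa_0$ such that, for all small $\delta$ and every $z\in E$, some nonzero count vector $b[z]$ satisfies*
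$$\|f(b[z])-z\|\le\kappa_0\delta,\qquad \sum_s b[z](s)\le\kappa_0(1+\|z\|/\delta).$$

**Proof.** By (4) and spanning, $0$ is interior to the convex hull of the $a(s)$. Hence, for some $r>0$ and all small $\delta$, the convex hull of the $\ell_\delta(s)$ contains the ball of radius $r\delta$ about $0$. We can therefore write $z=\sum_s t_s\ell_\delta(s)$ with $t_s\ge0$ and $\sum_s t_s=\|z\|/(r\delta)$. Take $b[z](s)=\lfloor t_s\rfloor+1$. ∎

### A.2 Proof of Theorem 2

#### $1\Rightarrow3$

Suppose $w\in C\setminus\{0\}$. Let $O$ be a nonempty open set with compact closure in $X$. By Lemmas 2 and 3, there is $r$ such that $\langle w,\Sigma(\omega)\rangle\le r$ whenever $\omega$ leads from $p$ into $O$. By (2), the final belief can lie in $O$ only if $\langle w,\Lambda\rangle\le r$.

Let $N=\lceil\delta^{-2}\rceil$ and $\delta\to0$. By (4), in any state $\langle w,\Lambda\rangle$ is a sum of $N$ i.i.d. terms of size $O(\delta)$ and mean $O(\delta^2)$. Its mean is bounded, and its variance tends to $\sum_s\nu(s)\langle w,a(s)\rangle^2>0$. By the central limit theorem for triangular arrays, it exceeds $r$ with probability bounded away from zero. This contradicts full control.

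#### $3\Rightarrow2$

Fix $x$, and let $G$ be the closure of $\Gamma_x$. Since $C=\{0\}$, Lemma 2 shows that $\Gamma_x$ lies in no closed half-space through the origin. It therefore generates $E$ as a convex cone.

We first show that $G$ is a group. Given $z\in\Gamma_x$, write $-z=\sum_i t_iz_i$ with $t_i\ge0$ and $z_i\in\Gamma_x$. By Dirichlet's simultaneous approximation theorem, there are integers $m\ge2$ and $n_i\ge0$ that make all $|n_i-mt_i|$ arbitrarily small. Then
$$(m-1)z+\sum_i n_iz_i=-z+\sum_i(n_i-mt_i)z_i$$
belongs to $\Gamma_x$ and is arbitrarily close to $-z$. So $G$ is closed under negation as well as addition.

If $G\ne E$, some $w\ne0$ satisfies $\langle w,G\rangle\subseteq\mathbb Z$. Lemma 4 then puts $w$ or $-w$ in $C$, a contradiction. Thus $\Gamma_x$ is dense in $E$.

Now fix $z$ and $O$. Take $\omega$ leading from $x$ into $O$, and $\varepsilon>0$ such that it still does so when its last entry is changed by at most $\varepsilon$. Precede $\omega$ by a cycle at $x$ whose sum is within $\varepsilon$ of $z-\Sigma(\omega)$. Then adjust the last entry to make the total exactly $z$.

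#### $2\Rightarrow1$

Fix $p$ and $O_1,\dots,O_J$. Let $Q\subseteq X$ be a compact set with nonempty interior $O_0$ that contains $U(p,\ell)$ for all $\|\ell\|\le1$. Let $Z=\{z:\|z\|\le2\}$. Lemma 7 gives common constants $L$ and $\eta$ for the targets $O_0,O_1,\dots,O_J$. Take $\bar\delta$ small enough that Lemma 8 applies and
$$5\kappa_0\bar\delta L\le\min\{\eta,1\}.\tag{5}$$

Call a sample *typical* if $|c(s)/N-\nu(s)|\le\rho$ for all $s$, where $\rho>0$ is chosen in Step 2. By (4), typical samples satisfy
$$\|\Lambda\|\le\kappa_1N\delta(\rho+\delta),\tag{6}$$
with $\kappa_1$ independent of $\rho,\delta,N$.

*Step 1: The policy.* An atypical sample is released as a single batch. For a typical sample, the first batch is
$$b_1=b\big[-(1-\chi)\Lambda/\chi\big].$$
It is followed by $K=\lfloor\|\Lambda\|\rfloor+1$ rounds. At the start of round $i$, let $x$ be the receiver's belief and $\bar e$ the sum of her readings so far. Put $z=i\Lambda/K-\bar e$. Take a plan for $(x,z)$, with target $O_0$ if $i<K$ and target $O_{j(c)}$ if $i=K$. For each entry $\ell$ of the plan in turn, release $b[\ell/\chi]$. The only exception is the last entry of round $K$, for which all remaining draws are released.

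The definition is recursive in the batch index, simultaneously for all samples. The first $k$ batches of all samples determine $T_1,\dots,T_k$, hence $e_1,\dots,e_k$, and hence batch $k+1$. Steps 2–4 verify along this recursion that the required draws are available and that $(x,z)\in Q\times Z$.

*Step 2: The draws suffice.* By Lemma 8 and (6), if $N\ge M/\delta$, the number of draws used before the last batch is at most
$$\kappa_0\Big(1+\frac{\|\Lambda\|}{\chi\delta}\Big)+KL\kappa_0\Big(1+\frac{L}{\chi\delta}\Big)\le\kappa_2\frac{1+\|\Lambda\|}{\delta}\le\kappa_2N\Big(\frac1M+\kappa_1(\rho+\delta)\Big),$$
where $\kappa_2$ depends only on $\kappa_0,L,\chi$. Let $\underline\nu=\min_s\nu(s)$. Choose $\rho\le\underline\nu/2$ small, $M$ large, and $\bar\delta\le\rho/2$, so that the last bound is below $N\underline\nu/2$. A typical sample contains at least $N\underline\nu/2$ copies of every signal. All batches are therefore available, and the last one is nonzero.

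*Step 3: The readings are close to the plan.* Fix a typical sample and a history $(b_1,\dots,b_k)$ that it produces, with $k\ge1$. Since $b_1$ has fewer than $N$ draws, every sample consistent with this history is typical. If such a sample has total evidence $\Lambda'$, Lemma 8 applied to the common first batch gives $(1-\chi)\|\Lambda'-\Lambda\|\le2\kappa_0\delta$.

For any two states, the likelihood ratio of the history is a weighted average of the likelihood ratios of the samples consistent with it. By our choice of norm,
$$(1-\chi)\|T_k-\Lambda\|\le2\kappa_0\delta\qquad\text{for all }k\ge1.\tag{7}$$
By (1),
$$e_1=\chi\big(f(b_1)+(1-\chi)\Lambda/\chi\big)+(1-\chi)(T_1-\Lambda),$$
so $\|e_1\|\le3\kappa_0\delta\le1$. For a later batch $b_k=b[\ell/\chi]$, equations (1) and (7) give
$$\|e_k-\ell\|\le\chi\kappa_0\delta+4\kappa_0\delta\le5\kappa_0\delta.\tag{8}$$

*Step 4: The target is reached.* We claim that, at the start of round $i$,
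$$x\in Q\quad\text{and}\quad\|\bar e-(i-1)\Lambda/K\|\le1.$$
Since $\|\Lambda/K\|\le1$, the claim implies $z\in Z$. It holds for $i=1$ because $\|e_1\|\le1$.

Suppose it holds for some $i<K$. By (5) and (8), each reading in round $i$ is within $\eta$ of the corresponding entry of the plan, so the round ends in $O_0\subseteq Q$. The errors add up to at most $5\kappa_0\delta L\le1$, so the new value of $\bar e$ is within $1$ of $i\Lambda/K$. This proves the claim.

In round $K$, the plan sums to $\Lambda-\bar e$. By (2), so do the readings. The error in the last reading is therefore minus the sum of the other errors in that round, and has norm at most $5\kappa_0\delta(L-1)\le\eta$. Hence the final belief lies in $O_{j(c)}$ for every typical sample.

*Step 5: Typical samples are likely.* We have $|\sigma^\delta_\theta(s)-\nu(s)|\le\delta\le\rho/2$. By Hoeffding's inequality, a sample is atypical with probability at most $2|S|e^{-\rho^2N/2}$ in every state. After enlarging $M$, this is at most $e^{-\gamma N}$ with $\gamma=\rho^2/4$. ∎

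### A.3 Proofs of Theorem 1 and the Corollaries

Part 1 of Theorem 1 follows from (2) and divisibility. For part 2, note that if $\varphi$ is a ledger in direction $w$, neutrality makes $\varphi\circ\pi^{-1}$ a ledger in direction $\pi w$. By Lemmas 2 and 6, either $C=\{0\}$ or $C=E$. Lemma 5 excludes $C=E$ for a non-divisible rule, so Theorem 2 gives full control.

For Corollary 1, let $O_a$ be the set of full-support beliefs at which $a$ is the unique best response. It is open and nonempty. Let $j(c)$ be an action that the sender prefers at belief $q(c)$. For fixed $\delta\le\bar\delta$, the receiver takes this action with probability tending to one. Meanwhile $q(c)$ concentrates on the true state, because the $\sigma_\theta^\delta$ are distinct.

In Corollary 2, Theorem 2 gives $C\ne\{0\}$. Hence $C=E$, and Lemma 5 applies.

For Corollary 3, the proof of Theorem 2 uses only that $X$ is a locally compact convex subset of a Euclidean space, with the relative topology. Under neutrality, $\varphi\circ R_{\pi^{-1}}$ is a ledger in direction $\pi w$. So again $C=\{0\}$ or $C=E$, and in the second case the first statement of Lemma 5 applies. ∎

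### A.4 Proof of Proposition 1

If $C=\{0\}$, apply Theorem 2. Otherwise $C$ is a half-line, since Lemma 5 excludes $C=E$. Identify $\ell$ with the number $\ell_{\theta'}-\ell_\theta$, naming the states so that $C=[0,\infty)$. Then $\Gamma_p\subseteq(-\infty,0]$. In state $\theta$, for fixed $\delta$, we have $\Lambda\to-\infty$ in probability as $N\to\infty$.

The group generated by $\Gamma_p$ is dense. If it were not, (3) would hold for some $w\ne0$. Setting $\ell=0$ would give $n=0$, and then both $w$ and $-w$ would lie in $C$.

Hence, for each $\varepsilon>0$, there are $z'<z$ in $\Gamma_p$ with $z-z'<\varepsilon$. The points $iz'+(m-i)z$, for $0\le i\le m$, lie in $\Gamma_p$ and come within $\varepsilon$ of every point of $[mz',mz]$. For large $m$, consecutive intervals of this form overlap. So every sufficiently negative number is within $\varepsilon$ of $\Gamma_p$.

Take $Q$ and $O_0$ as in the proof of $2\Rightarrow1$, and let $O'$ be either $O_0$ or $O$. From $x\in Q$, go to $p$ using Lemma 3, run a cycle at $p$, and follow a fixed sequence from $p$ into $O'$, adjusting its last entry. This shows that, for some $R\ge1$, every $x\in Q$ can be led into $O'$ by a sequence with any prescribed sum $z\le-R+1$.

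Now repeat the proof of $2\Rightarrow1$ with $Z=[-2R-1,-R+1]$ and $K=\lfloor|\Lambda|/R\rfloor$, treating samples with $\Lambda>-R$ as atypical. For the remaining typical samples, $\Lambda/K\in[-2R,-R]$ and $K\le\|\Lambda\|$. Thus the claim in Step 4 again implies $z\in Z$, and the rest of Steps 1–4 is unchanged. In state $\theta$, these samples have probability tending to one. ∎

### A.5 Proof of Theorem 3

Neutrality gives $g(\pi\ell)=\pi g(\ell)$, and hence $g(0)=0$. If $\ell_1,\ell_2,\dots$ is the realized evidence, the final belief $x$ satisfies $\lambda(x)-\lambda(p)=\sum_k g(\ell_k)$.

*Part 1.* Fix the true state $\theta$, and put
$$H(\ell)=\sum_{\theta'}\big(e^{\ell_{\theta'}-\ell_\theta}-1-(\ell_{\theta'}-\ell_\theta)\big).$$
Each summand is nonnegative, and $H(\ell)$ is at least a positive constant times $\min\{\|\ell\|,\|\ell\|^2\}$. Let $\mathbb E_k$ denote expectation in state $\theta$ given the history before step $k$. Likelihood ratios relative to $\theta$ have conditional mean one, so
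$$\|\mathbb E_k\ell_k\|\le\mathbb E_kH(\ell_k),\qquad \mathbb E\sum_kH(\ell_k)=\sum_{\theta'}\mathrm{KL}(P_\theta\,\|\,P_{\theta'})\le|\Theta|I.$$

Let $\hat g(\ell)=g(\ell)\mathbf 1\{\|\ell\|\le1\}$. Each of $\|\hat g(\ell)-\beta\ell\|$, $\|\hat g(\ell)\|^2$ and $\mathbf 1\{\|\ell\|>1\}$ is at most a constant times $H(\ell)$. Three estimates follow, with constants independent of the strategy.

- The sums $\sum_kg(\ell_k)$ and $\sum_k\hat g(\ell_k)$ differ with probability $O(I)$.
- The sum $\sum_k\mathbb E_k\hat g(\ell_k)$ has expected norm $O(I)$.
- The martingale $\sum_k\big(\hat g(\ell_k)-\mathbb E_k\hat g(\ell_k)\big)$ has second moment $O(I)$.

Therefore $\sum_kg(\ell_k)\to0$ in probability as $I\to0$.

*Part 2.* Write $|\cdot|$ for the Euclidean norm, and let $B=\{t\in E:|t|\le1/2\}$. A finitely supported distribution $\mu$ on $B$ with mean zero defines an experiment in which $t$ has probability $\mu(t)(1+t_\theta)$ in state $\theta$. Its Kullback–Leibler divergences are bounded by its chi-squared divergences, which are at most $4\,\mathbb E_\mu|t|^2$.

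Realization $t$ moves $\lambda$ of the receiver's belief by $h(t)=g(\lambda(\mathbf 1+t))$. The map $t\mapsto\lambda(\mathbf 1+t)=t+O(|t|^2)$ is a local diffeomorphism at $0$. Hence $h$ is not of the form $\beta t+O(|t|^2)$.

We claim that there are such distributions $\mu_j$ for which $d_j=\mathbb E_{\mu_j}h(t)$ is nonzero and
$$d_j\to0,\qquad \mathbb E_{\mu_j}\big(|t|^2+|h(t)|^2\big)=o(|d_j|).\tag{9}$$

Suppose first that $|h(t)|/|t|$ is unbounded near $0$. For $r\in(0,1/2]$, let $m_r=\max_{|t|\le r}|h(t)|$. Choose $t_0$ with $0<|t_0|\le r$ and $|h(t_0)|\ge|t_0|(1+2m_r/r)$. Let $\mu$ put probability $\xi=r/(r+|t_0|)\ge1/2$ on $t_0$, and the rest on $-rt_0/|t_0|$. It has mean zero, and $d=\mathbb E_\mu h$ satisfies $\xi|h(t_0)|/2\le|d|\le m_r$. Moreover,
$$\mathbb E_\mu|t|^2=r|t_0|\le4r|d|,\qquad \mathbb E_\mu|h|^2\le\tfrac32m_r\,\xi|h(t_0)|\le3m_r|d|.$$
Letting $r\to0$ gives (9).

Suppose instead that $|h(t)|\le\kappa|t|$ on $B$. It suffices to show that $|\mathbb E_\mu h|/\mathbb E_\mu|t|^2$ is unbounded. Indeed, $|\mathbb E_\mu h|^2\le\mathbb E_\mu|h|^2\le\kappa^2\mathbb E_\mu|t|^2$, so (9) holds along any sequence on which this ratio diverges.

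Assume that the ratio is bounded by $\kappa'$. For each unit vector $w\in E$, the concavification of $\langle w,h(t)\rangle-\kappa'|t|^2$ on $B$ then equals $0$ at $t=0$. A supergradient $a_w$ at $0$ gives
$$\langle w,h(t)\rangle\le\langle a_w,t\rangle+\kappa'|t|^2\quad\text{for all }t\in B.$$
Adding the inequalities for $w$ and $-w$ shows that $a_{-w}=-a_w$. Therefore $h(t)=\mathsf At+O(|t|^2)$ for a linear map $\mathsf A$, which commutes with permutations because $h$ does. The vector $\mathsf A(\mathbf 1_\theta-\mathbf 1_{\theta'})$ changes sign when $\theta$ and $\theta'$ are exchanged, so it is a multiple of $\mathbf 1_\theta-\mathbf 1_{\theta'}$. By symmetry, the multiple is the same for all pairs. Thus $\mathsf A$ is scalar, a contradiction. This proves the claim.

Pass to a subsequence along which $d_j/|d_j|$ converges to some $d^*$, and choose $y\in O$. By Lemma 6,
$$\lambda(y)-\lambda(p)=\sum_\pi r_\pi\,\pi d^*\quad\text{for some }r_\pi\ge0.$$
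For each $\pi$, run $\lfloor r_\pi/|d_j|\rfloor$ independent copies of the experiment defined by the permuted distribution $\pi\mu_j$. By (9) and the Cauchy–Schwarz inequality, one copy produces in state $\theta$ a displacement with mean
$$\mathbb E_{\pi\mu_j}\big[(1+t_\theta)h(t)\big]=\pi d_j+o(|d_j|).$$
Its second moment and its divergences are $o(|d_j|)$. There are $O(1/|d_j|)$ experiments in all. So $I\to0$, while the total displacement converges in mean square to $\lambda(y)-\lambda(p)$ in every state. ∎

## References

Augenblick, N., E. Lazarus, and M. Thaler (2025): "Overinference from Weak Signals and Underinference from Strong Signals," *Quarterly Journal of Economics*, 140, 335–401; arXiv:2109.09871.

Azrieli, Y., and R. Das (2025): "Sequential Non-Bayesian Persuasion," arXiv:2508.09464, version of August 2026.

Benjamin, D. J., M. Rabin, and C. Raymond (2016): "A Model of Nonbelief in the Law of Large Numbers," *Journal of the European Economic Association*, 14, 515–544.

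Cripps, M. W. (2018): "Divisible Updating," manuscript, UCL.

de Clippel, G., and X. Zhang (2022): "Non-Bayesian Persuasion," *Journal of Political Economy*, 130, 2594–2642.

Enke, B. (2020): "What You See Is All There Is," *Quarterly Journal of Economics*, 135, 1363–1398.

Eyster, E., and M. Rabin (2005): "Cursed Equilibrium," *Econometrica*, 73, 1623–1672.

Grether, D. M. (1980): "Bayes Rule as a Descriptive Model: The Representativeness Heuristic," *Quarterly Journal of Economics*, 95, 537–557.

Hogarth, R. M., and H. J. Einhorn (1992): "Order Effects in Belief Updating: The Belief-Adjustment Model," *Cognitive Psychology*, 24, 1–55.

Kamenica, E., and M. Gentzkow (2011): "Bayesian Persuasion," *American Economic Review*, 101, 2590–2615.

Kobayashi, M. (2025): "Dynamic Non-Bayesian Persuasion," arXiv:2508.12328.

Levy, G., I. Moreno de Barreda, and R. Razin (2022): "Persuasion with Correlation Neglect: A Full Manipulation Result," *American Economic Review: Insights*, 4, 123–138.

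Niţică, V., and M. Pollicott (2005): "Transitivity of Euclidean Extensions of Anosov Diffeomorphisms," *Ergodic Theory and Dynamical Systems*, 25, 257–269.

Rockafellar, R. T. (1966): "Characterization of the Subdifferentials of Convex Functions," *Pacific Journal of Mathematics*, 17, 497–510.

Thaler, R. (1985): "Mental Accounting and Consumer Choice," *Marketing Science*, 4, 199–214.

Yang, F., and K. H. Yang (2026): "Stochastic Optimization and Coupling," arXiv:2603.11448.

Zhao, Z. (2026): "Paradigm Persuasion: Strategic Bundling of Evidence," arXiv:2612.10748.
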